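\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\err}{\operatorname{err}}

\title{\bf Consistency of the $L_0$-penalized Tightness Criterion:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tightness criterion of Chen, Xi and Lin extracts one community from a
network at a time. Their main theorem asserts that its maximizer is consistent
under the degree corrected stochastic block model. That theorem is false as
stated: we give a model with two communities that meets every hypothesis and
in which no value of the tuning parameter gives consistency.

We give a short proof of a corrected theorem. One application of the
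Cauchy--Schwarz inequality bounds the population criterion by a sum of node
scores, so each misclassified node has a definite cost. All the original
conclusions follow, with a better rate, once a hypothesis on the means of the
degree variables is imposed on the variables themselves. For the ordinary block
model this adds no assumption. The same proof works under exactly the original
hypotheses if the penalty is weighted by the degree variables. For models with
fixed parameters we also determine, apart from a boundary case, when the
original statement holds.
\end{abstract}

\section{Introduction}

Community detection looks for groups of nodes that are more densely linked to
one another than to the rest of a network. Methods are usually analyzed under
the stochastic block model (SBM) \citep{holland} or its degree corrected
version (DCSBM) \citep{karrer}. Most methods partition all nodes at once.
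Extraction methods \citep{zhao11} find one community at a time and do not need
to know how many there are.

The standard route to consistency shows that a criterion is uniformly close to
a population version, and then studies the maximizers of that version.
\citet{bickel} developed it for the SBM and \citet{zhao12} for the DCSBM.
\citet{chen} follow this route for their tightness criterion, with a growing
number of communities. Their population analysis rests on a stability estimate
for a rational function on a simplex, proved in three cases. They then control
the purity and the size of the maximizer separately, and combine the two into
an error bound. We know of no other proof of their theorem, and of no earlier
correction. Our statements about their work refer to its arXiv text.

In this paper, the population analysis is replaced by one inequality. The
population criterion of any set is at most a sum of scores of its nodes, with
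equality for subsets of one community. If the scores are positive on the target
community and negative elsewhere, the error bound follows in one line. The only
result used without proof is Bernstein's inequality.

The scores also show that the theorem cannot be proved in its stated
generality. They depend on the degree variables, so the criterion can gain by
discarding the low degree nodes of a community. \citet[Section~3]{zhao12} found
the same phenomenon for the Erd\H{o}s--R\'enyi modularity, which also measures
a set by its number of nodes. We borrow from them the use of a two-valued
degree variable in a counterexample, and the conditioning on both labels and
degree variables.

Section~\ref{sec:method} recalls the criterion and gives the inequality.
Section~\ref{sec:theory} states the original claim, the corrected theorem and
the counterexamples. Section~\ref{sec:discussion} discusses them, and the
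Appendix contains the proofs of the theorems.

\section{Method}\label{sec:method}

\subsection{The tightness criterion}

Let $A$ be the adjacency matrix of a simple undirected graph on
$[n]=\{1,\dots,n\}$. For $S\subset[n]$, put $W(S)=\sum_{i,j\in S}A_{ij}$ and
$V(S)=\sum_{i\in S}\sum_{j\in[n]}A_{ij}$. The criterion of \citet{chen}, with
tuning parameter $\eta>0$, and its version with node weights $\omega_i$ are
\[
\psi(S)=\frac{W(S)}{V(S)}-\eta|S|,\qquad
\psi_\omega(S)=\frac{W(S)}{V(S)}-\eta\sum_{i\in S}\omega_i .
\]
Sets with $V(S)=0$ are excluded from any maximization.

\subsection{An additive upper bound}

The ratio $W/V$ is a quadratic form divided by a linear form. The following
proposition bounds such a ratio by a linear form.

\begin{proposition}\label{prop:cs}
Let $(P_{ij})$ be a nonnegative square matrix with $P_{ij}^2\le P_{ii}P_{jj}$.
Let $D_i>0$, and let $t_i\ge0$ be not all zero. Then
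\[
\frac{\sum_{i,j}t_it_jP_{ij}}{\sum_it_iD_i}\le\sum_it_i\frac{P_{ii}}{D_i}.
\]
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}t_it_jP_{ij}\le\Big(\sum_it_i\sqrt{P_{ii}}\Big)^2
\le\Big(\sum_it_iD_i\Big)\Big(\sum_it_i\frac{P_{ii}}{D_i}\Big).\qedhere
\]
\end{proof}

\section{Theoretical Properties}\label{sec:theory}

We use the model and the asymptotic regime of \citet{chen}.

\begin{definition}\label{def:dcsbm}
In a DCSBM, the nodes carry i.i.d.\ pairs $(c_i,\theta_i)$ with
$\mathbb P(c_i=k,\theta_i=h_l)=\Pi_{kl}$, where $1\le k\le K$,
$0<h_1<\dots<h_M$ and $\mathbb E\theta_i=1$. Given these pairs, the $A_{ij}$,
$i<j$, are independent Bernoulli variables with means
$\theta_i\theta_jp_{c_ic_j}$. The matrix $(p_{kl})$ is symmetric, and
$p^-=\min_kp_{kk}$ exceeds $q^+=\max_{k\ne l}p_{kl}$. The SBM is the case
$\theta_i\equiv1$.
\end{definition}

Let $G_k=\{i:c_i=k\}$, $\pi_k=\mathbb P(c_i=k)$, $\pi^-=\min_k\pi_k$ and
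$\mu_k=\mathbb E(\theta_i\mid c_i=k)$. Define
\[
\bar y_k=\sum_l\mu_l\pi_lp_{kl},\quad
y_k=\sum_l\mu_l\frac{|G_l|}{n}p_{kl},\quad
\rho_k=\frac{p_{kk}}{\bar y_k},\quad
\hat\rho_k=\frac{p_{kk}}{y_k}.
\]
In the notation of \citet{chen}, $\mu_k=\pi_k^d/\pi_k$ and $\rho_k=\rho_k^d$.
For a probability vector $t\in\mathbb R^K$ and a set $S$, let
\[
f(t)=\frac{\sum_{k,l}t_kt_lp_{kl}}{\sum_kt_ky_k},\qquad
\err(S)=\frac{|S\Delta G_1|}{|S\cup G_1|}.
\]
At the $k$th unit vector, $f(e_k)=\hat\rho_k$.

The values $h_l$ are fixed, while $K\ge2$, $\Pi$ and $(p_{kl})$ may depend on
$n$. All statements are for sufficiently large $n$, and $\lesssim$, $\gtrsim$
hide positive constants independent of $n$. Fix $0\le2\delta<\alpha<1/2$ and
$0<\tau<\gamma<\alpha-2\delta$, and assume throughout that
\[
p^-\gtrsim n^{2\alpha-1}\log n,\qquad \pi^-\gtrsim n^{-\delta/2}.
\]
In particular $K\lesssim n^{\delta/2}$. Maximizers are taken over
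\[
\Gamma_\delta=\{S\subset[n]:|S|^2/K\ge c_0n^{2-2\delta}\}.
\]
The constant $c_0>0$ is left implicit by \citet{chen}. It is arbitrary if
$\delta>0$. If $\delta=0$ we take $c_0<\liminf\pi_1^2/K$, so that the target
$G_1$ is not excluded.

Theorem~3.1 of \citet{chen} has the two hypotheses
\begin{equation}\label{eq:hyp}
\rho_1-\max_{k\ge2}\rho_k\gtrsim n^{-\tau},\qquad
\mu_1\ge\max_{k\ge2}\mu_k .
\end{equation}
It asserts first that, for some constant $C$ and with probability at least
$1-2Kn^{-2}$, there is an $\eta>0$ with
\begin{equation}\label{eq:window}
\mu_1\max_{t_1\le1-n^{\tau-\gamma}}f(t)+Cn^{-\gamma}
<n\eta<\mu_1f(e_1)-Cn^{-\gamma}.
\end{equation}
It asserts next that, for such an $\eta$ and with probability at least
$1-2Kn^{-2}-2^{n+2}n^{-n}$, a maximizer $S$ of $\psi$ satisfies
\begin{equation}\label{eq:old}
\err(S)\le 2h_Mh_1^{-1}n^{-(\gamma-\tau)}+n^{-(\alpha-2\delta-\gamma)}\log n .
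\end{equation}
The second assertion is false in general. Here is the corrected theorem.

\begin{theorem}\label{thm:main}
Consider a DCSBM satisfying \eqref{eq:hyp}. Suppose that either
\begin{enumerate}
\item[(a)] $\omega_i\equiv1$, so that $\psi_\omega=\psi$, and
$\theta_i\le\mu_1$ almost surely; or
\item[(b)] $\omega_i=\theta_i/\mu_{c_i}$.
\end{enumerate}
Then there is a constant $C>0$ for which the following holds with probability
at least $1-n^{-2}$. Some $\eta>0$ satisfies \eqref{eq:window}, and for every
such $\eta$, every maximizer $S$ of $\psi_\omega$ over $\Gamma_\delta$
satisfies
\begin{equation}\label{eq:new}
\err(S)\le\frac{|S\Delta G_1|}{|G_1|}\lesssim n^{-(\alpha-3\delta/4-\gamma)}.
\end{equation}
In particular, \eqref{eq:old} holds.
\end{theorem}

The second hypothesis in \eqref{eq:hyp} reads
$\mathbb E(\theta_i\mid c_i)\le\mu_1$, and case (a) only removes the
conditional expectation. For the SBM, and whenever $\theta_i$ is determined by
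$c_i$, case (a) is therefore the original theorem over its whole parameter
range. The bound \eqref{eq:new} is of smaller order than the second term of
\eqref{eq:old} alone. Case (b) covers every DCSBM allowed by the original
hypotheses. Its weights are latent, so it describes an oracle criterion.

The next theorem shows that, for $\psi$ itself, a restriction on the degree
variables cannot be avoided.

\begin{theorem}\label{thm:sharp}
Let $\delta>0$. Consider a DCSBM satisfying \eqref{eq:hyp} in which $K$ and
$\Pi$ are fixed and $(p_{kl})$ is a scalar $s_n$ times a fixed matrix.
\begin{enumerate}
\item[(i)] Suppose that, almost surely, $\theta_i=\mu_1$ on $G_1$ and
$\theta_i\rho_{c_i}<\mu_1\rho_1$ off $G_1$. Then the conclusions of
Theorem~\ref{thm:main} hold for $\psi$.
\item[(ii)] Suppose that $\mathbb P(\theta_i\rho_{c_i}>\mu_1\rho_1)>0$, as
happens whenever $\theta_i$ is nonconstant given $c_i=1$. Then there is
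$\kappa>0$ such that, for any constant $C$ and with probability tending to one,
every maximizer $S$ of $\psi$ has $\err(S)\ge\kappa$ for every $\eta$
satisfying \eqref{eq:window}.
\item[(iii)] Let $K=2$ and $\pi_1=\pi_2=1/2$, let $\theta_i$ be uniform on
$\{1/2,3/2\}$ and independent of $c_i$, and let
\[
(p_{kl})=\frac1{20}\begin{pmatrix}6&4\\4&5\end{pmatrix}.
\]
Then the conclusion of (ii) holds simultaneously for all $\eta>0$.
\end{enumerate}
\end{theorem}

The model in (iii) has $\mu_1=\mu_2=1$ and $\rho_1=6/5>10/9=\rho_2$, so it
meets all the original hypotheses. Since the right side of \eqref{eq:old} tends
to zero, it is a counterexample.

The original proof fails in its Lemma~7.4, where Chernoff's inequality is
applied given the labels alone. Under that conditioning, edges at a common node
are dependent through its degree variable. The lemma itself is false. In the
model of (iii), take $H=\{i\in G_1:\theta_i=3/2\}$. Then $W(H)/V(H)\to9/20$ by
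\eqref{eq:type} below, whereas the lemma would give the limit $3/10$.

\citet{chen} also state a version with outliers.

\begin{definition}
A DCSBM with outliers is as in Definition~\ref{def:dcsbm}, except that $p^-$
and $\pi^-$ are minima over $k<K$ only, and $p^->q^+\ge p_{KK}$. The nodes of
$G_K$ are the outliers.
\end{definition}

Their size condition is $|G_K|^2/K=o(n^{2-2\delta})$. As $|G_K|$ is random, we
impose it on the expected size.

\begin{theorem}\label{thm:out}
Theorem~\ref{thm:main} also holds for a DCSBM with outliers, provided that
$(n\pi_K)^2/K=o(n^{2-2\delta})$ and $p_{kK}^2\le p_{kk}p_{KK}$ for all $k$.
\end{theorem}

The last condition is an addition. It holds if $p_{kK}=p_{KK}$ for all $k$, as
in the simulations of \citet{chen}. It cannot simply be dropped, even for the
SBM. Take $K=3$, $\pi_3=n^{-1/2}$, $\pi_1=\pi_2$ and
\[
(p_{kl})=\frac1{20}\begin{pmatrix}10&8&8\\8&9&0\\8&0&0\end{pmatrix}.
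\]
Then $(\rho_1,\rho_2,\rho_3)\to(10/9,18/17,0)$, so \eqref{eq:hyp} holds. But
$f(0.9,0,0.1)\to9.54/8.5>10/9$ in probability. Hence \eqref{eq:window} has no
solution, with probability tending to one.

\section{Conclusion and Discussion}\label{sec:discussion}

Within a community, the population tightness criterion keeps a node when
$\theta_i\rho_{c_i}$ is above $n\eta$ and discards it when it is below.
Proposition~\ref{prop:cs} says that mixing communities brings no further gain.
These two facts give both the consistency theorem and its limits.
Theorem~\ref{thm:sharp} leaves out only the boundary case in which
$\theta_i\rho_{c_i}$ never exceeds $\mu_1\rho_1$ but can equal it outside
$G_1$. Like the original theorem, all these results concern global maximizers,
and they say nothing about the algorithm used to search for one.

\section{Appendix}

Put $P_{ij}=\theta_i\theta_jp_{c_ic_j}$ for all $i,j$, including $i=j$. Almost
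surely $P_{ii}\le1$, because it is the edge probability between two nodes of
the same type as $i$. Let $D_i=\sum_jP_{ij}$, and for nonempty $S$ define
\[
\overline W(S)=\sum_{i,j\in S}P_{ij},\quad
\overline V(S)=\sum_{i\in S}D_i,\quad
R(S)=\frac{\overline W(S)}{\overline V(S)},\quad
w_i=\frac{P_{ii}}{D_i}.
\]
Since $p^->q^+$, we have $p_{kl}^2\le p_{kk}p_{ll}$. Proposition~\ref{prop:cs},
with $t$ the indicator of $S$, gives
\begin{equation}\label{eq:key}
R(S)\le\sum_{i\in S}w_i,\qquad\text{with equality if $S$ lies in one }G_k .
\end{equation}
For the equality, note that $D_i/\theta_i$ has a constant value $d$ on $G_k$,
and both sides equal $p_{kk}\sum_{i\in S}\theta_i/d$.

We need one lemma, which is routine concentration. Let $X$ be a sum of
independent variables with values in $[0,b]$. Bernstein's inequality
\citep[Chapter~2]{blm} states that
$\mathbb P(|X-\mathbb EX|>s)\le2\exp\{-s^2/(2\operatorname{Var}X+2bs/3)\}$.
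As $\operatorname{Var}X\le b\,\mathbb EX$, it follows that
\begin{equation}\label{eq:bern}
\mathbb P(|X-\mathbb EX|>\epsilon m)\le2e^{-\epsilon^2m/(3b)}
\qquad(m\ge\mathbb EX,\ 0<\epsilon\le1).
\end{equation}
We also use that, for $0\le u\le v$ and $v,v'>0$,
\begin{equation}\label{eq:ratio}
\Big|\frac uv-\frac{u'}{v'}\Big|
=\frac{|u-u'+(u/v)(v'-v)|}{v'}\le\frac{|u-u'|+|v-v'|}{v'} .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\epsilon=Ln^{\delta/4-\alpha}$, where $L$ is a large enough constant.
Under the DCSBM, with probability at least $1-n^{-2}$, uniformly in $k$, $i$
and nonempty $S$,
\begin{gather}
|G_k|=(1+O(\epsilon))n\pi_k,\label{eq:size}\\
\hat\rho_k=\rho_k+o(n^{-\gamma}),\qquad
nw_i=\theta_i\rho_{c_i}+o(n^{-\gamma}),\label{eq:scores}\\
|W(S)/V(S)-R(S)|\le4\epsilon.\label{eq:unif}
\end{gather}
\end{lemma}

\begin{proof}
The sums $|G_k|$ and $\sum_{j\in G_k}\theta_j$ have means $n\pi_k$ and
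$n\mu_k\pi_k$, both $\gtrsim n^{1-\delta/2}$. By \eqref{eq:bern}, all $2K$ of
them lie within a factor $1\pm\epsilon$ of their means, except with probability
at most $4K\exp(-c\,n^{1-2\alpha})$ for some $c>0$. Condition on values of all
the pairs $(c_j,\theta_j)$ for which this happens. Then \eqref{eq:size} holds.
Moreover $y_k$ and $D_i/(n\theta_i)$, for $i\in G_k$, lie within a factor
$1\pm\epsilon$ of $\bar y_k$. This gives \eqref{eq:scores}, because
$\rho_k\le1/(\mu_k\pi_k)\lesssim n^{\delta/2}$ and
$\epsilon n^{\delta/2}=o(n^{-\gamma})$.

We also have $D_i\gtrsim n\pi^-p^-\gtrsim n^{2\alpha-\delta/2}\log n$, with
constants not depending on $L$. For large $L$, therefore,
\begin{equation}\label{eq:vol}
\epsilon^2\,\overline V(S)\ge24|S|\log n .
\end{equation}
Under the conditioning, $W(S)$ and $V(S)$ are sums of independent variables in
$[0,2]$, one for each pair of nodes. Their means fall short of $\overline W(S)$
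and $\overline V(S)$ by $\sum_{i\in S}P_{ii}\le|S|\le\epsilon\overline V(S)$.
By \eqref{eq:bern} with $m=\overline V(S)$, both $|W(S)-\overline W(S)|$ and
$|V(S)-\overline V(S)|$ are at most $2\epsilon\overline V(S)$, except with
probability at most $4n^{-4|S|}$. In that case $V(S)>0$, and \eqref{eq:ratio}
gives \eqref{eq:unif}. Finally,
$\sum_{S\ne\emptyset}4n^{-4|S|}=4\{(1+n^{-4})^n-1\}\le8n^{-3}$, so the total
failure probability is at most $n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}.

\emph{Existence of $\eta$.} By \eqref{eq:hyp} and \eqref{eq:scores}, there is a
constant $a>0$ with $\hat\rho_1-\hat\rho_k\ge an^{-\tau}$ for all $k\ge2$. If
$t_1\le1-n^{\tau-\gamma}$, Proposition~\ref{prop:cs} gives
\[
f(t)\le\sum_kt_k\hat\rho_k\le\hat\rho_1-(1-t_1)an^{-\tau}
\le f(e_1)-an^{-\gamma}.
\]
Since $\mu_1\ge h_1$, \eqref{eq:window} has a solution $\eta>0$ when
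$C=h_1a/3$.

\emph{Signs of the scores.} Take any solution $\eta$ and put
$g_i=w_i-\eta\omega_i$. In both cases of the theorem,
$\omega_i\ge\theta_i/\mu_1$, with equality on $G_1$. In case (a) the equality
holds because $\theta_i\le\mu_1=\mathbb E(\theta_i\mid c_i=1)$. By
\eqref{eq:scores},
\[
ng_i\le\frac{\theta_i}{\mu_1}\big(\mu_1\hat\rho_{c_i}-n\eta\big)
+o(n^{-\gamma}),\qquad\text{with equality on }G_1 .
\]
By \eqref{eq:window} and $f(e_k)=\hat\rho_k$, the bracket is above
$Cn^{-\gamma}$ on $G_1$ and below $-Cn^{-\gamma}$ elsewhere. So, with
$g=Ch_1n^{-1-\gamma}/(2h_M)$,
\begin{equation}\label{eq:margin}
g_i\ge g\quad(i\in G_1),\qquad g_i\le-g\quad(i\notin G_1).
\end{equation}

\emph{Comparison with $G_1$.} By \eqref{eq:size},
$|G_1|^2/K\sim n^2\pi_1^2/K\gtrsim n^{2-3\delta/2}$, so $G_1\in\Gamma_\delta$
(by the choice of $c_0$ if $\delta=0$). For a maximizer $S$, \eqref{eq:unif},
\eqref{eq:key} and \eqref{eq:margin} give
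\[
0\le\psi_\omega(S)-\psi_\omega(G_1)
\le8\epsilon+\sum_{i\in S}g_i-\sum_{i\in G_1}g_i
\le8\epsilon-g\,|S\Delta G_1| .
\]
Thus $|S\Delta G_1|\lesssim n^{1+\gamma+\delta/4-\alpha}$. Dividing by
$|G_1|\gtrsim n^{1-\delta/2}$ proves \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\lambda=n\eta$, $\lambda_*=\mu_1\rho_1$ and
$H_{kl}=\{i\in G_k:\theta_i=h_l\}$. The $\rho_k$ do not depend on $n$. With
probability tending to one, the event of Lemma~\ref{lem:conc} occurs and
$|H_{kl}|/n=\Pi_{kl}+o(1)$ for all $k,l$. Part (i) uses only the first of these
events. On it, $f(e_1)$ and
$f(1-n^{\tau-\gamma},n^{\tau-\gamma},0,\dots,0)$ both tend to $\rho_1$. Hence
\eqref{eq:window} forces $\lambda=\lambda_*+o(1)$.

(i) Put $g_i=w_i-\eta$. On $G_1$, \eqref{eq:margin} holds as before. Off $G_1$,
$ng_i=\theta_i\rho_{c_i}-\lambda_*+o(1)$ is below a negative constant, so
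\eqref{eq:margin} holds there too. The first and last steps of the preceding
proof apply unchanged.

(ii) If $\Pi_{kl}>0$, then $H_{kl}\in\Gamma_\delta$ because $\delta>0$. The
equality in \eqref{eq:key} and Lemma~\ref{lem:conc} give, uniformly in
$\lambda>0$,
\begin{equation}\label{eq:type}
\psi(H_{kl})=\Pi_{kl}(h_l\rho_k-\lambda)+(1+\lambda)\,o(1).
\end{equation}
In the same way $\psi(G_1)=\pi_1(\lambda_*-\lambda)+(1+\lambda)\,o(1)$.
Replacing $G_1$ by $S$ changes $\overline W$ and $\overline V$ by
$O(ns_n|S\Delta G_1|)$. Also $\overline V(G_1)\gtrsim n^2s_n$ and
$|S\Delta G_1|\le n\err(S)$. So \eqref{eq:ratio} and \eqref{eq:unif} give,
uniformly in $\lambda>0$ and nonempty $S$,
\begin{equation}\label{eq:near}
\psi(S)=\pi_1(\lambda_*-\lambda)+(1+\lambda)\{O(\err(S))+o(1)\}.
\end{equation}
Choose $k,l$ with $\Pi_{kl}>0$ and $h_l\rho_k>\lambda_*$. For
$\lambda=\lambda_*+o(1)$, the value \eqref{eq:type} has a positive limit, while
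\eqref{eq:near} is $O(\err(S))+o(1)$. A maximizer has
$\psi(S)\ge\psi(H_{kl})$, so $\err(S)$ is bounded below by a positive constant.

(iii) The sets $H=H_{12}$ and $[n]$ belong to $\Gamma_\delta$. Up to errors
$(1+\lambda)\,o(1)$,
\[
\psi(H)=\frac9{20}-\frac\lambda4,\qquad \psi([n])=1-\lambda,\qquad
\psi(G_1)=\frac35-\frac\lambda2 .
\]
To the same accuracy, $\frac23\psi(H)+\frac13\psi([n])-\psi(G_1)=1/30$ and
$\psi(H)-\psi(G_1)=\lambda/4-3/20$. The first difference is at least
$(1+\lambda)/60$ when $\lambda\le1$, and the second is when $\lambda\ge1$.
A maximizer therefore has $\psi(S)-\psi(G_1)\ge(1+\lambda)(1/60-o(1))$. By
\eqref{eq:near}, $\err(S)$ is bounded below by a positive constant that does
not depend on $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
We still have $p_{kl}^2\le p_{kk}p_{ll}$ for all $k,l$. The proof of
Theorem~\ref{thm:main} therefore applies once we have \eqref{eq:size} for
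$k=1$, \eqref{eq:scores}, and \eqref{eq:unif} for $S\in\Gamma_\delta$. Two
changes to the proof of Lemma~\ref{lem:conc} give these.

First, $\pi_K=o(\sqrt K\,n^{-\delta})=o(\pi^-)$. For the two sums over $G_K$,
use \eqref{eq:bern} with $m=n\pi^-$. They are then within $\epsilon n\pi^-$ of
their means, with a failure probability of the same form as before. This
contributes an error $O(\epsilon\pi^-p_{kK})$ to $y_k$ and to
$D_i/(n\theta_i)$, $i\in G_k$. By \eqref{eq:hyp},
$\rho_k\le\rho_1\le1/(h_1\pi^-)$ for every $k\le K$, so
\[
\pi^-p_{kK}\le\pi^-p_{kk}=\pi^-\rho_k\bar y_k\le\bar y_k/h_1 .
\]
The relative errors are thus still $O(\epsilon)$, and \eqref{eq:scores}
follows.

Second, $|G_K|\le n\pi_K+\epsilon n=o(\sqrt K\,n^{1-\delta})$. So at least half
the nodes of each $S\in\Gamma_\delta$ lie outside $G_K$, and these nodes obey
the earlier lower bound on $D_i$. After doubling $L$, \eqref{eq:vol} holds on
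$\Gamma_\delta$, and \eqref{eq:unif} follows there as before.
\end{proof}

\end{document}
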